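\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PB}{\textsf{PB-bM}\xspace}
\newcommand{\SG}{\textsf{SeqGreedy}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ev}{\mathcal{E}}

\title{Round Bounds for Parallel Greedy Maximal $b$-Matching\\ in Hypergraphs under Random Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze \PB, the batch-vote algorithm of Bakhshan, Grosu, Reinst\"adtler, and Schulz, which computes the lexicographically first maximal $b$-matching of a hypergraph with linear expected work. Its known round bound is the number of edges $m$. We prove that under a uniformly random priority order it performs $\Oh(\min\{\sqrt m,\ \sqrt r\,(\beta+\log m')\log m'\})$ rounds with high probability on every hypergraph, where $r$ is the rank, $\beta$ the largest capacity, and $m'$ the number of pins. If any two vertices share at most $\kappa$ edges, it performs $\Oh(r^3\kappa^{1/4}\beta^{3/4}\log^7m')$ rounds with high probability. We also prove lower bounds for \PB. Up to factors polylogarithmic in $m'$, its worst-case expected number of rounds is $\sqrt r$ for every fixed $\beta\ge2$, and $\beta^{3/4}$ on simple graphs.
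\end{abstract}

\section{Introduction.}

Let $G=(V,E)$ be a hypergraph with $m$ edges in which every vertex $v$ has a positive integer capacity $b(v)$. A \emph{$b$-matching} is a set of edges that uses each vertex $v$ at most $b(v)$ times, and it is \emph{maximal} if no other $b$-matching contains it. The sequential greedy algorithm, \SG, scans the edges in a priority order and keeps each edge that still fits. Its output is the \emph{lexicographically first} maximal $b$-matching. A parallel algorithm with this output gives the same answer under every schedule.

Bakhshan, Grosu, Reinst\"adtler, and Schulz~\cite{BGRS} gave such an algorithm, \PB. In each round a vertex votes for as many edges as it has free slots, and the unanimous edges are matched. The expected work is $\Oh(m')$, where $m'$ is the number of pins (vertex--edge incidences). They bound the number of rounds by $m$, which gives depth $\Oh(m\log^2m')$. They leave open a better bound under a random order in terms of the rank $r$ and the largest capacity $\beta$.

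For unit capacities the answer is $\Oh(\log m)$ rounds at every rank~\cite{BB,FN}. We show that capacities change the answer. The number of rounds can grow polynomially in $r$ and in $\beta$, but once both are fixed it is polylogarithmic in the size of the input.

\paragraph{Contributions.}
All results concern \PB, unchanged, under a uniformly random order. The upper bounds hold with high probability (w.h.p.), and the depth is $\Oh(\log^2m')$ times the number of rounds.
\begin{itemize}
\item On every hypergraph, \PB performs $\Oh(\min\{\sqrt m,\ \sqrt r\,(\beta+\log m')\log m'\})$ rounds (Theorem~\ref{thm:general}). It thus has linear expected work and polylogarithmic depth whenever $r$ and $\beta$ are polylogarithmic.
\item If any two vertices share at most $\kappa$ edges, it performs $\Oh(r^3\kappa^{1/4}\beta^{3/4}\log^7m')$ rounds (Theorem~\ref{thm:codegree}). In contrast, casting one vote per vertex takes $\beta$ rounds on a star~\cite{BGRS}.
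\item For $\beta\ge2$ and $r\ge\sqrt\beta$, it can need $\Omega(\sqrt r\,\beta^{3/4})$ rounds in expectation (Theorem~\ref{thm:lower-rank}). Hence the bound $\sqrt m$ and the factor $\sqrt r$ are both necessary already for $\beta=2$.
\item On simple graphs of size polynomial in $\beta$, it can need $\Omega(\beta^{3/4}/\log^2\beta)$ rounds with constant probability (Theorem~\ref{thm:lower-graph}). Hence the exponent $3/4$ is tight for \PB.
\end{itemize}
When $\kappa$ is unrestricted, our upper and lower bounds still differ by a factor of about $\beta^{1/4}$ in their dependence on $\beta$.

\section{Related work.}

Table~\ref{tab} compares the round bounds. We also record here where our techniques come from.

\paragraph{Greedy matching and dependence depth.}
Blelloch, Fineman, and Shun~\cite{BFS} proved that random greedy matching and independent set take polylogarithmically many rounds. They split the order into prefixes of small degree and count monotone paths in each. Lemma~\ref{lem:epochs} adapts their degree reduction to capacities. Fischer and Noever~\cite{FN} obtained a logarithmic bound from paths that alternate between accepted and rejected elements, and our chains generalize those paths. Blelloch and Brady~\cite{BB} achieved linear work on hypergraphs. Counting paths by rearranging the order goes back to Yoshida, Yamamoto, and Ito~\cite{YYI}. Recent analyses of the recursive greedy algorithm appear in~\cite{DMM,MS}. All of this work concerns pairwise conflicts, which for matchings means $\beta=1$.

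Our $\Oh(\sqrt m)$ bound applies the argument of Karp, Upfal, and Wigderson~\cite{KUW} for independence systems to a fixed random order. The union bound over connected witnesses in Theorem~\ref{thm:codegree} is in the style of Beck~\cite{Beck}.

\paragraph{Parallel and random $b$-matching.}
Khan, Pothen, and Ferdous~\cite{KPF} study the depth of $b$-Suitor, a different algorithm for graphs, under random weights. As noted in~\cite{BGRS}, their extension to general capacities is only sketched. On graphs, \SG with a random order is the random degree constrained process. R\'ath, Sz\H{o}ke, and Warnke~\cite{RSW} describe its local limit using saturation times.

\begin{table}[ht]
\centering\small
\caption{Rounds of the voting algorithm under a uniformly random order. Upper bounds hold w.h.p. Lower bounds hold in expectation on a worst-case instance.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
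\toprule
Analysis & Instances & Rounds\\
\midrule
\cite{BB,FN} & $\beta=1$ & $\Oh(\log m)$\\
\cite{BGRS} & all & at most $m$\\
\midrule
Theorem~\ref{thm:general} & all & $\Oh(\min\{\sqrt m,\ \sqrt r\,(\beta+\log m')\log m'\})$\\
Theorem~\ref{thm:codegree} & codegree at most $\kappa$ & $\Oh(r^3\kappa^{1/4}\beta^{3/4}\log^7m')$\\
Theorem~\ref{thm:lower-rank} & $\beta\ge2$, $r\ge\sqrt\beta$ & $\Omega(\sqrt r\,\beta^{3/4})$\\
Theorem~\ref{thm:lower-graph} & simple graphs & $\Omega(\beta^{3/4}/\log^2\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries.}

\subsection{Notation and tail bounds.}
For a set of edges $F$, let $V(F)$ be the set of their endpoints. The \emph{codegree} is at most $\kappa\ge1$ if any two distinct vertices lie in at most $\kappa$ common edges. Simple graphs have $r=2$ and $\kappa=1$. As in~\cite{BGRS}, the input satisfies $1\le b(v)\le\deg(v)$. We assume $m'\ge2$. An event holds w.h.p.\ if it fails with probability at most $m^{-c}$, where $c$ is any constant fixed in advance. We put
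\[
L=\lceil C_0\ln m'\rceil
\]
for a sufficiently large constant $C_0=C_0(c)$.

For a binomial variable $Z$ with mean $\mu\le\nu$ we use the Chernoff bounds $\Pr[Z\ge2\nu]\le e^{-\nu/3}$, $\Pr[Z\ge6\nu]\le2^{-6\nu}$, and $\Pr[Z\le\mu-z\sqrt\mu]\le e^{-z^2/2}$. We also use McDiarmid's inequality~\cite{McD}: if each of $N$ independent variables can change a function by at most $\gamma$, then the function falls $x$ below its mean with probability at most $\exp(-2x^2/(N\gamma^2))$.

\subsection{The batch-vote algorithm (\PB).}
All edges start \emph{alive}. In a round, a vertex $v$ with $j$ committed edges votes for its $b(v)-j$ alive edges of highest priority, or for all of them if it has fewer. Each edge that has the votes of all its endpoints is \emph{committed}. Then the other alive edges at vertices with no capacity left are \emph{discarded}. Committed and discarded edges are no longer alive.

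We use the following facts from~\cite[Section~4]{BGRS}. A vote persists while its edge is alive. Every round commits an edge, and the committed edges form the output $M$ of \SG. The expected work is $\Oh(m')$. W.h.p., the initialization and all rounds have depth $\Oh(\log^2m')$ each.

\subsection{Arrival times.}
We generate the order from independent uniform \emph{arrival times} $T(e)\in[0,1]$, where earlier means higher priority. \SG \emph{accepts} the edges of $M$ and \emph{rejects} the others. By induction along the order, a $b$-matching $M$ is its output if and only if
\begin{equation}\label{eq:char}
\text{every $f\notin M$ has an endpoint $v$ that lies in $b(v)$ edges of $M$ earlier than $f$.}
\end{equation}

Let $M_t=\{e\in M:T(e)\le t\}$, and let $c_t(v)$ be $b(v)$ minus the number of edges of $M_t$ at $v$. The vertex is \emph{full} at time $t$ if $c_t(v)=0$, and $\tau(v)$ is the first such time. An edge is \emph{open} at time $t$ if it arrives after $t$ and has no full endpoint at time $t$. The number $\lambda_t(v)$ of open edges at $v$ is nonincreasing in $t$. We fix an order on $V$, and for $f\notin M$ we let $u(f)$ be the first endpoint of $f$ in this order that is full when $f$ arrives. These notions refer to \SG only.

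\section{Dependence chains.}

Let $R(e)$ be the round in which \PB commits or discards $e$. For a vertex $v$ that becomes full, let $S(v)$ be the largest $R(e)$ over the edges $e\in M$ at $v$. Let $\rho(t)$ be the largest $R(e)$ over $M_t$, or $0$ if $M_t$ is empty. The number of rounds is $\rho(1)$.

\begin{lemma}[Voting rule]\label{lem:vote}
The following hold for every priority order.
\begin{itemize}
\item[\textup{(a)}] A vertex $v$ votes for an alive edge $e$ at $v$ if and only if fewer than $b(v)$ edges at $v$ are earlier than $e$ and not yet discarded.
\item[\textup{(b)}] For $f\notin M$, the round $R(f)$ is the minimum of $S(v)$ over the endpoints $v$ of $f$ that become full.
\item[\textup{(c)}] If $e$ makes $v$ full and $f\notin M$ is an earlier edge at $v$, then $R(e)>R(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
If all committed edges at $v$ are earlier than $e$, then (a) restates the definition. Otherwise $v$ once voted for an edge later than $e$. It then voted for $e$ too, and it still does. So the committed edges and the earlier alive edges at $v$ number fewer than $b(v)$, and both sides of (a) hold. Part (b) restates the discarding rule. In (c), the other $b(v)-1$ edges of $M$ at $v$ are never discarded, so by (a) the vertex cannot vote for $e$ until $f$ is discarded.
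\end{proof}

For an interval $J=(t,t']$, let $Y_J$ be the set of edges that are open at time $t$ and arrive in $J$. A vertex $v$ is \emph{overloaded} in $J$ if it lies in more than $c_t(v)$ edges of $Y_J$. A \emph{$k$-chain} in $J$ is a sequence $e_0,f_1,e_1,\dots,f_k,e_k$ of edges of $Y_J$ with decreasing arrival times such that
\begin{itemize}
\item every $e_i$ is in $M$ and no $f_i$ is in $M$;
\item $e_{i-1}$ and $f_i$ share an overloaded vertex $v_i$;
\item $e_i$ contains the vertex $u_i=u(f_i)$.
\end{itemize}
Each $u_i$ is overloaded too, since $Y_J$ contains $f_i$ and $c_t(u_i)$ edges of $M$ at $u_i$. The $u_i$ are distinct, since $\tau(u_{i+1})<T(f_{i+1})<T(e_i)\le\tau(u_i)$.

\begin{lemma}[Chains]\label{lem:chain}
If $J=(t,t']$ contains no $k$-chain, then $\rho(t')\le\rho(t)+k$.
\end{lemma}

\begin{proof}
An unmatched edge that is not open at time $t$ has a full endpoint at that time, so it is discarded by round $\rho(t)$. A matched edge outside $M_t$ is open at time $t$. Hence every edge $g$ with $T(g)\le t'$ and $R(g)>\rho(t)$ lies in $Y_J$.

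Suppose that $e_0\in M_{t'}$ has $R(e_0)>\rho(t)+k$. We build a $k$-chain with $R(e_i)\ge R(e_0)-i$. Given $e_{i-1}$, put $j=R(e_{i-1})-1>\rho(t)$. Some endpoint $v_i$ does not vote for $e_{i-1}$ in round $j$. By Lemma~\ref{lem:vote}(a), it has $b(v_i)$ earlier edges that were not discarded before that round. Each of them lies in $M_t$ or in $Y_J$. Counting $e_{i-1}$ as well, we see that $v_i$ is overloaded.

These earlier edges cannot all be in $M$, so one of them is an edge $f_i\notin M$ with $R(f_i)\ge j$. By Lemma~\ref{lem:vote}(b), $S(u(f_i))\ge j$. Thus some $e_i\in M$ at $u(f_i)$ has $R(e_i)\ge j$, and it is earlier than $f_i$.
\end{proof}

Put $D=72(\beta+L)$. A \emph{reduced instance} is a subhypergraph of $G$ with maximum degree at most $D$, capacities in $\{1,\dots,\beta\}$, and independent uniform arrival times in $[0,1]$. Its capacities may exceed its degrees. The symbols $m,m',r,\beta,L$ keep their values from $G$.

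\begin{lemma}[Degree reduction]\label{lem:epochs}
Split $(1/3,2/3]$ into $w$ equal intervals. Suppose that in every reduced instance, with probability at least $1-\eta$, none of them contains a $k$-chain. Then \PB performs $\Oh(Lwk)$ rounds on $G$, except with probability $\Oh(L(\eta+m'2^{-L}))$.
\end{lemma}

\begin{proof}
Starting from $t=2^{-L}$, form consecutive \emph{epochs} $(t,t+h]$ with $h=\min\{t,1-t\}/2$, until $t\ge1-2^{-L}$. There are $\Oh(L)$ epochs. They contain all arrivals, except with probability $2m2^{-L}$.

Fix an epoch and put $a=t-h$, so that $h\le a$ and $a+3h\le1$. Let $H$ consist of the edges that are open at time $a$ and arrive by time $a+3h$, with capacities $c_a$.

We bound the degree of a vertex $v$ in $H$. The number $N_s\le\beta$ of edges of $M_s$ at $v$ increases at rate $\lambda_s(v)/(1-s)$. Let $\Phi_s$ be the integral of this rate over $[0,s]$. Then $2^{-N_s}e^{\Phi_s/2}$ is a martingale on $[0,a]$ with initial value $1$, and $\Phi_a\ge a\lambda_a(v)$. By Markov's inequality, $a\lambda_a(v)\le2(\beta+L)$ except with probability $e^{-L}$. Given the arrivals up to time $a$, the degree of $v$ in $H$ is binomial. Its success probability $3h/(1-a)$ is at most $6a$, as one checks separately for $a\le1/2$ and $a>1/2$. So its mean is at most $D/6$, and it exceeds $D$ with probability at most $2^{-D}$.

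Condition on the arrivals up to time $a$ and on $H$. The times of the edges of $H$ are independent and uniform in $(a,a+3h]$, and \SG acts on them exactly as it does on the instance $H$. If all degrees are at most $D$, rescaling time gives a reduced instance in which the epoch becomes $(1/3,2/3]$. Chains in subintervals of the epoch are the same in $G$ and in $H$. By Lemma~\ref{lem:chain}, $\rho$ then grows by at most $wk$ during the epoch, except with probability $\eta$. A union bound over epochs and vertices finishes the proof.
\end{proof}

\section{Depth analysis for all hypergraphs.}

A direct count of chains pays a factor $r$ for $v_i$ and another for $u_i$. The second factor can be saved, because $u_i$ is determined by $f_i$. However, it is determined through the arrival times of the chain itself. We therefore first move the chain out of the interval, in a way that preserves $M$.

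\begin{lemma}[Counting chains]\label{lem:count}
In a reduced instance, the expected number of $k$-chains in $(1/3,2/3]$ is at most $m(r\beta D)^k/(2k)!$.
\end{lemma}

\begin{proof}
Fix a sequence $\gamma=(e_0,f_1,e_1,\dots,f_k,e_k)$ of distinct edges. Consider the pairs $(T,y)$ in which $\gamma$ is a chain under the time vector $T$, and $y$ lists a new time in $(2/3,1]$ for each $f_i$ and a new time in $[0,1/3]$ for each $e_i$ with $i\ge1$. These pairs form a set of volume $3^{-2k}\Pr[\gamma\text{ is a chain}]$.

Exchange the new times with the old ones. This maps $(T,y)$ to a pair $(T^*,s)$, where $s$ lists the old times of $f_1,e_1,\dots,f_k,e_k$. The map permutes coordinates, so it preserves volume. Since $s$ is a decreasing sequence in $(1/3,2/3]$, the images for all $\gamma$ lie in one set of volume $3^{-2k}/(2k)!$. It suffices to show that each pair $(T^*,s)$ arises from at most $m(r\beta D)^k$ sequences.

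Matched edges moved earlier and unmatched edges moved later. By~\eqref{eq:char}, $T^*$ gives the same matching as $T$, so $T^*$ determines $M$. There are at most $m$ choices for $e_0$. Given the sequence up to $e_{i-1}$, there are at most $rD$ choices for $f_i$, and $s$ gives $T(f_i)$. The edges $e_i,\dots,e_k$ arrive before this time under both $T$ and $T^*$. Therefore the matched edges that precede $f_i$ under $T$ are exactly
\[
\{e\in M:T^*(e)<T(f_i)\}\setminus\{e_1,\dots,e_{i-1}\}.
\]
This set is known, and it determines $u(f_i)$. The edge $e_i$ is one of at most $\beta$ edges of $M$ at that vertex.
\end{proof}

\begin{theorem}[\PB depth]\label{thm:general}
On every hypergraph, under a uniformly random order, \PB performs
\[
\Oh\bigl(\min\{\sqrt m,\ \sqrt r\,(\beta+\log m')\log m'\}\bigr)
\]
rounds w.h.p. Its depth is w.h.p.\ at most $\Oh(\log^2m')$ times this bound.
\end{theorem}

\begin{proof}
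Take $k=\max\{L,\lceil2\sqrt{r\beta D}\rceil\}$. As $(2k)!\ge(2k/e)^{2k}$, the bound of Lemma~\ref{lem:count} is at most $m(e^2/16)^k\le m2^{-L}$. Lemma~\ref{lem:epochs} with $w=1$ gives $\Oh(Lk)=\Oh(\sqrt r\,(\beta+L)L)$ rounds w.h.p.

For the other bound we follow~\cite{KUW} and split time into phases. A phase that starts at time $t$ ends at the first rejection of an edge that was open at time $t$, or at time $1$ if there is none. A phase contains no $1$-chain, so it increases $\rho$ by at most one.

Condition on the past at the start of a phase. Suppose that $N\ge9$ edges are open, and put $s=\lceil\sqrt N/2\rceil$. These edges arrive in uniformly random order. While fewer than $s$ of them have ceased to be open, the next one to arrive is rejected with probability at most $(s-1)/(N-s+1)$. There are at most $s$ such arrivals, and $s(s-1)/(N-s+1)\le1/2$. So with probability at least $1/2$ the phase reduces $N$ by at least $s$, and hence $\sqrt N$ by at least $1/4$. Every phase with $N>0$ reduces $N$. By the Chernoff bound, w.h.p.\ no edge is open after $\Oh(\sqrt m)$ phases.

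The depth bound follows from the depth of a round.
\end{proof}

\section{Depth analysis for bounded codegree.}

We first explain the exponent $3/4$. In a reduced instance, a vertex receives about $D\delta$ edges in an interval of length $\delta$. Its number of matched edges should fluctuate by about $\sqrt D$, so it should be overloaded with probability about $\sqrt D\,\delta$. Chains should then die out once $D\delta\cdot\sqrt D\,\delta\ll1$, that is, for $\delta\ll D^{-3/4}$.

The difficulty is that changing one arrival can change many later decisions, and these could cancel the fluctuation. We find many arrivals that affect no other decision, and we do so for $L$ vertices at once. We need one estimate for binomials.

\begin{lemma}[Point probabilities]\label{lem:binomial}
Let $Z$ be binomial with parameters $n$ and $p\le1/2$ and mean $\mu>0$. Let $z\ge1$, and let $a$ be an integer with $\Pr[Z\le a]>e^{-z^2/2}$. Then $\Pr[Z=j]\le4^5z\mu^{-1/2}\Pr[Z\le a]$ for all $j\le a$.
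\end{lemma}

\begin{proof}
We may assume $\sqrt\mu\ge10z$, since otherwise the claim is trivial. The Chernoff bound gives $a>\mu-z\sqrt\mu$. By unimodality, the most likely value $j^*\le a$ is at least $\mu-z\sqrt\mu$. For $\mu-2z\sqrt\mu\le j\le n$, using $n-\mu\ge\mu$, we have
\[
\frac{\Pr[Z=j-1]}{\Pr[Z=j]}=\frac j\mu\cdot\frac{n-\mu}{n-j+1}\ge1-\frac{5z}{\sqrt\mu}.
\]
Since $(1-x)^{1/x}\ge1/4$ for $0<x\le1/2$, each of the values $j^*,j^*-1,\dots,j^*-\lfloor\sqrt\mu/z\rfloor$ has probability at least $4^{-5}\Pr[Z=j^*]$. Summing gives the claim.
\end{proof}

\subsection{Remaining capacities are rarely small.}

Fix a reduced instance with codegree at most $\kappa$, where we may assume $\kappa\le D$. Put
\[
\theta_0=2^{18}r^2L^5\sqrt{\kappa D}.
\]
Fix a time $t\in[1/3,2/3]$. In this subsection, ``open'' means open at time $t$.

\begin{lemma}[Joint anti-concentration]\label{lem:key}
Let $F$ be a set of at most $2L$ edges, and let $x_1,\dots,x_L\in V(F)$ be distinct. For $1\le i\le L$ let $\theta_i\ge\theta_0$ and $d_i\ge1$, and call $i$ \emph{large} if $\theta_i>\theta_0$. Define two events.
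\begin{itemize}
\item[$\Ev$:] All edges of $F$ are open, and $\lambda_t(x_i)<2\theta_i$ for all $i$. For large $i$, also $\lambda_t(x_i)\ge\theta_i$ and $c_t(x_i)\le d_i$.
\item[$\Ev'$:] All edges of $F$ are open, and $\lambda_t(x_i)\le8\theta_i$ for all $i$.
\end{itemize}
Then
\[
\Pr[\Ev]\le2\Pr[\Ev']\prod_{i\text{ large}}\frac{d_i\theta_0}{\theta_i}+\Oh(Le^{-L^2}).
\]
\end{lemma}

\begin{proof}
We may assume that some index is large and that $\theta_i\le D$ for all large $i$. Let $X=\{x_1,\dots,x_L\}$. The \emph{relaxed run} is \SG up to time $t$ with the capacities of $X$ ignored. If no vertex of $X$ reaches its capacity by time $t$ in one of the two runs, true or relaxed, then the runs agree. This is the case on $\Ev$. Put
\[
\sigma=\frac1{32r\kappa L^2},\qquad \varepsilon_i=\frac{\theta_i}{32rLD}\quad\text{for large }i.
\]
The choice of $\theta_0$ gives $\sigma\varepsilon_iD\ge3L^2$.

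\emph{Step 1: choosing candidates.}
For large $i$, the \emph{class} $i$ consists of the edges outside $F$ that contain $x_i$ and no other vertex of $V(F)$. On $\Ev$, the number $n_i$ of its open edges is at least $\theta_i-2Lr\kappa-2L\ge\theta_i/2$. Two edges from the classes \emph{clash} if they share a vertex outside $X$. An edge clashes with at most $r\kappa L$ others. Mark the edges of the classes independently with probability $\sigma$. A \emph{candidate} is a marked edge that clashes with no marked edge.

Let $\mathcal A$ be the event that every class $i$ has at least $\sigma\theta_i/8$ open candidates. Fix arrival times satisfying $\Ev$. Fewer than $\sigma n_i/2$ open edges of class $i$ are marked with probability at most $e^{-\sigma n_i/8}\le1/(8L)$. The expected number that are marked but are not candidates is at most $\sigma n_i/(32L)$, so this number exceeds $\sigma n_i/4$ with probability at most $1/(8L)$. Thus
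\begin{equation}\label{eq:A}
\Pr[\Ev\cap\mathcal A]\ge\tfrac34\Pr[\Ev].
\end{equation}
Let $\mathcal B$ be the event that at most $2\sigma LD$ edges are marked and that, in every class $j$, at most $2\sigma\varepsilon_jD=\sigma\theta_j/(16rL)$ marked edges arrive by time $\varepsilon_j$. By the Chernoff bound, $\mathcal B$ fails with probability at most $(L+1)e^{-L^2}$.

\emph{Step 2: exposing the run.}
A candidate $e$ of class $i$ is a \emph{coin} if $T(e)\notin(\varepsilon_i,t]$. It is \emph{early} if $T(e)\le\varepsilon_i$, and \emph{late} otherwise. Its \emph{nominal time} is $T(e)$ if it is early, and an independent uniform point of $[0,\varepsilon_i]$ if it is late. Reveal the marks, the set of coins, their nominal times, and the times of all other edges. Given this information, the coins are independent, and a coin of class $i$ is early with probability
\[
p_i=\frac{\varepsilon_i}{\varepsilon_i+1-t},\qquad\text{where }\ \varepsilon_i\le p_i\le3\varepsilon_i\le\frac1{2r}.
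\]
Every vertex outside $X$ lies in at most one coin.

We simulate the relaxed run, visiting the coins at their nominal times and querying them only when necessary. Let $N(v)$ count the edges at $v$ that are known to be accepted.
\begin{itemize}
\item At a coin, if some endpoint $v\notin X$ has $N(v)=b(v)$, we skip the coin, as it cannot be accepted. Otherwise the coin becomes \emph{pending}. It is accepted exactly if it is early, but we do not query it yet.
\item At any other edge $f$, if some endpoint $v\notin X$ has $N(v)=b(v)$, we reject $f$. Otherwise we take the pending coins at those endpoints $v\notin X$ that have $N(v)=b(v)-1$. We query them in nonincreasing order of the value $\theta_j$ of their class, and stop at the first early one. If there is an early one, we add it to the counts and reject $f$. If not, we accept $f$. Queried coins are no longer pending.
\end{itemize}
By induction, every endpoint $v\notin X$ of a pending coin has $N(v)<b(v)$, and the number of accepted edges at any vertex $v$ is $N(v)$ plus the number of early pending coins at $v$. So the simulation is correct.

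The \emph{transcript} consists of the revealed information and the answers to the queries. Let $P_i$ be the set of coins of class $i$ that are pending at time $t$. These coins were never queried. Given the transcript, they are still independent and early with probability $p_i$.

\emph{Step 3: many coins stay pending.}
Assume $\Ev\cap\mathcal A\cap\mathcal B$. An open candidate $e$ of class $i$ is a late coin, and it is not skipped. Suppose it is queried at an edge $f$. Accepting $f$ would fill an endpoint of $e$, so $f$ is rejected. Hence the queries at $f$ end with an early coin of a class $j$ with $\theta_j\le\theta_i$. We charge $e$ to that coin. Each early coin is queried at most once, so it is charged at most $r$ times. By $\mathcal B$, at most $rL\cdot\sigma\theta_i/(16rL)$ open candidates of class $i$ are queried. By $\mathcal A$,
\begin{equation}\label{eq:pending}
|P_i|\ge\sigma\theta_i/16\quad\text{for all large }i.
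\end{equation}

\emph{Step 4: the transcript bounds the open degrees.}
Let $\lambda_i$ count the edges at $x_i$ that arrive after $t$ and have no full endpoint outside $X$ at the end of the relaxed run. On $\Ev$ it equals $\lambda_t(x_i)$. Given the transcript, $\lambda_i$ is a function of the pending coins, and it takes its maximum $\hat\lambda_i$ when all of them are late.

An edge counted by $\hat\lambda_i$ depends on at most $r$ pending coins, so $\lambda_i$ has conditional mean at least $\hat\lambda_i/2$. One coin changes $\lambda_i$ by at most $1+(r-1)\kappa\le r\kappa$. Consider a transcript with at most $2\sigma LD$ marked edges and with $\hat\lambda_i>8\theta_i$. By McDiarmid's inequality, $\lambda_i<2\theta_i$ has conditional probability at most $\exp(-8\theta_0^2/(r\kappa D))\le e^{-L^2}$.

Call a transcript \emph{good} if it is compatible with $\Ev$, satisfies~\eqref{eq:pending}, and has $\hat\lambda_i\le8\theta_i$ for all $i$. By~\eqref{eq:A} and Steps 3 and 4,
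\begin{equation}\label{eq:good}
\Pr[\Ev]\le2\Pr[\Ev\text{ holds and the transcript is good}]+\Oh(Le^{-L^2}).
\end{equation}

\emph{Step 5: using the pending coins.}
Condition on a good transcript. For large $i$, let $Z_i$ be the number of early coins in $P_i$, and put $a_i=b(x_i)-1-N(x_i)$. The $Z_i$ are independent binomials, and $\Ev$ confines each to at most $d_i$ values, all at most $a_i$.

Conversely, suppose that $Z_i\le a_i$ for all large $i$. Then these vertices $x_i$ stay below their capacities. The other vertices of $V(F)$ lie in no coin, and no edge of $F$ is a coin. As the transcript is compatible with $\Ev$, those vertices also stay below their capacities, and the edges of $F$ arrive after $t$. So the relaxed run is the true run, and $\Ev'$ holds. The conditional probability of $\Ev'$ is therefore at least $\prod_i\Pr[Z_i\le a_i]$.

By~\eqref{eq:pending}, the mean $\mu_i$ of $Z_i$ is at least $\theta_i^2/(2^{14}r^2\kappa L^3D)$. For $z=2L$ this gives $4^5z\mu_i^{-1/2}\le\theta_0/\theta_i$. If $\Pr[Z_i\le a_i]\le e^{-2L^2}$ for some $i$, then $\Ev$ has conditional probability at most $e^{-2L^2}$. Otherwise Lemma~\ref{lem:binomial} bounds that probability by $\prod_i(d_i\theta_0/\theta_i)\Pr[Z_i\le a_i]$. Averaging over good transcripts and applying~\eqref{eq:good} proves the lemma.
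\end{proof}

\subsection{Number of rounds.}

\begin{theorem}[\PB depth for bounded codegree]\label{thm:codegree}
On every hypergraph with codegree at most $\kappa$, under a uniformly random order, \PB performs $\Oh(r^3\kappa^{1/4}\beta^{3/4}\log^7m')$ rounds and has depth $\Oh(r^3\kappa^{1/4}\beta^{3/4}\log^9m')$ w.h.p.
\end{theorem}

\begin{proof}
We extract $L$ overloaded vertices from a long chain and apply Lemma~\ref{lem:key} to them. Take a reduced instance, put $w=\lceil34rL^{3/2}\sqrt{D\theta_0}\rceil$ and $\delta=1/(3w)$, and fix an interval $J=(t,t+\delta]\subseteq(1/3,2/3]$. We bound the probability that $J$ contains a $2rL$-chain.

For a vertex $v$, let $\theta(v)$ be the least number $2^j\theta_0$, with $j\ge0$ an integer, such that $\lambda_t(v)<2\theta(v)$. It has at most $L$ possible values. Put $d(\theta)=36L\max\{1,\theta\delta\}$. Given the arrivals up to time $t$, the open edges arrive in $J$ independently, each with probability at most $3\delta$. Hence, except with probability $m'2^{-L}$, every vertex $v$ lies in at most $d(\theta(v))$ edges of $Y_J$. Assume this. Then every overloaded vertex has $c_t(v)\le d(\theta(v))$.

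\emph{Witnesses.}
A $2rL$-chain gives a sequence $v_1,u_1,v_2,u_2,\dots$ of overloaded vertices. It has at least $2rL$ distinct members, and consecutive members lie in a common edge of $Y_J$. Start with $F=\emptyset$ and do the following for $i=1,\dots,L$. Let $x_i$ be the first member outside $V(F)$, and put $\theta_i=\theta(x_i)$. Add to $F$ an edge $g_i\in Y_J$ that contains $x_i$ and, if $i>1$, its predecessor in the sequence. If $\theta_i\delta\le1$, also add a second edge $g_i'\in Y_J$ at $x_i$.

The vertex $x_i$ exists because $|V(F)|<2rL$ before the step. The edge $g_i'$ exists because $x_i$ is overloaded and $c_t(x_i)\ge1$. All added edges are distinct, and for $i>1$ the edge $g_i$ meets an edge added earlier. We call any list of vertices, values, and edges of this shape a \emph{witness}. The witness we extracted has $F\subseteq Y_J$ and satisfies the event $\Ev$ of Lemma~\ref{lem:key} with $d_i=d(\theta_i)$.

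\emph{Union bound.}
The event $\Ev$ depends only on the arrivals up to time $t$. So a fixed witness has these two properties with probability at most $(3\delta)^{|F|}\Pr[\Ev]$. We apply Lemma~\ref{lem:key}. There are at most $(L(m')^3)^L\le e^{L^2/2}$ witnesses, so its error terms sum to $\Oh(2^{-L})$.

For the main terms, fix $\theta_1,\dots,\theta_L$. The sum of $\Pr[\Ev']$ over the witnesses is the expected number of witnesses for which $\Ev'$ holds. We bound this number for any given arrival times. The pair $(g_1,x_1)$ has at most $mr$ choices, and each later pair $(g_i,x_i)$ has at most $2Lr^2D$. Under $\Ev'$ the edge $g_i'$ is one of at most $8\theta_i$ open edges at $x_i$.

Thus $g_i'$, if present, contributes a factor $24\theta_i\delta$, and a large index contributes a factor $d_i\theta_0/\theta_i$. The product of the factors that apply to $i$ is at most $864L\theta_0\delta$, whether or not $\theta_i\delta\le1$ and whether or not $i$ is large. Summing over the values $\theta_i$, the main terms total at most
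\[
2m\bigl(L\cdot2Lr^2D\cdot3\delta\cdot864L\theta_0\delta\bigr)^L
=2m\bigl(576\,r^2L^3D\theta_0/w^2\bigr)^L\le2m2^{-L}.
\]
So Lemma~\ref{lem:epochs} applies with $k=2rL$ and $\eta=\Oh(wm'2^{-L})$. As $w=\Oh(r^2L^4\kappa^{1/4}D^{3/4})$, the number of rounds is $\Oh(r^3\kappa^{1/4}D^{3/4}L^6)$ w.h.p. Finally, $D=\Oh(\beta L)$.
\end{proof}

\section{Lower bounds.}

\subsection{Dependence on the rank.}
A vertex can delay \PB even if its constraint is implied by the others. Our first instance uses such vertices to connect parts on which \SG acts independently.

\begin{theorem}[Lower bound for hypergraphs]\label{thm:lower-rank}
For all integers $\beta\ge2$ and $r\ge\sqrt\beta$, there is a hypergraph with rank at most $r$, capacities at most $\beta$, and $\Oh(r\beta^{3/2})$ edges on which \PB performs $\Omega(\sqrt r\,\beta^{3/4})$ rounds in expectation under a uniformly random order.
\end{theorem}

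\begin{proof}
We may assume that $r$ exceeds a large constant, since otherwise one edge suffices. Put $q=\lfloor\beta/2\rfloor$, $s=\lfloor\sqrt q\rfloor$, $K=\lceil\sqrt q/2\rceil$, and $n=\lfloor(r-2)/3\rfloor$.

There are $K$ layers, each with $n$ \emph{bundles} of $2q$ edges. Every edge has a private vertex of capacity one. The edges of a bundle in layer $\ell$ share a vertex of capacity $b_\ell=q-(K-\ell)s\in(q/2,q]$. For any two bundles in layers $\ell,\ell'$ with $|\ell-\ell'|\le1$, a \emph{pair vertex} of capacity $b_\ell+b_{\ell'}$ lies in all edges of both. The rank is at most $r$. The pair constraints are redundant, so $M$ consists of the first $b_\ell$ edges of each bundle in layer $\ell$.

Give layer $\ell$ the interval $(b_\ell/(2q),(b_\ell+s/2)/(2q)]$. These intervals are disjoint, increase with $\ell$, and lie in $[1/4,3/4]$. Split each into $W=\lceil\sqrt n\,q^{1/4}\rceil$ windows of length $\delta=\Theta(n^{-1/2}q^{-3/4})$. Since $n=\Omega(\sqrt q)$, we have $\delta=\Oh(1/q)$ and $K=\Oh(W)$.

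A bundle \emph{hits} a window of its layer if its last accepted edge and its first rejected edge both arrive in that window. Their times $x<y$ have joint density
\[
2q(2q-1)\binom{2q-2}{b_\ell-1}x^{b_\ell-1}(1-y)^{2q-b_\ell-1}.
\]
Within a window, $y-x=\Oh(1/q)$ and $2qx=b_\ell+\Oh(\sqrt q)$, so the density is $\Omega(q^{3/2})$ by Stirling's formula. A bundle therefore hits a given window with probability $\Omega(q^{3/2}\delta^2)=\Omega(1/n)$. Bundles are independent, and each hits at most one window. Hence $\Omega(KW)$ windows are hit in expectation, and some layer has no hit with probability at most $Ke^{-\Omega(W)}$.

Suppose that every layer has a hit, and choose one bundle for each hit window. For a bundle $B$, let $S(B)$ be the last round that commits one of its edges. Bundles $B,B'$ chosen for consecutive hit windows have a pair vertex. It is filled by the last accepted edge of $B'$, which is later than the first rejected edge $f$ of $B$. By Lemma~\ref{lem:vote}(c), $S(B')>R(f)$. Every endpoint of $f$ that becomes full lies in all edges of $B$, so $R(f)\ge S(B)$ by Lemma~\ref{lem:vote}(b).

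So in this case there are at least as many rounds as hit windows. The expected number of rounds is at least $KW(\Omega(1)-Ke^{-\Omega(W)})=\Omega(\sqrt r\,\beta^{3/4})$.
\end{proof}

For $\beta=2$ this instance has $m=\Oh(r)$ edges and needs $\Omega(\sqrt m)$ rounds in expectation.

\subsection{Dependence on the capacities.}

\begin{theorem}[Lower bound for graphs]\label{thm:lower-graph}
For every sufficiently large $\beta$, there is a simple graph with $\Oh(\beta^5)$ edges and capacities at most $\beta$ on which, under a uniformly random order, \PB performs $\Omega(\beta^{3/4}/\log^2\beta)$ rounds with probability at least $3/4$.
\end{theorem}

\begin{proof}
We show that vertices become full in many different windows, and that rejected edges connect these windows.

Put $\Lambda=\ln\beta$, $N=\beta^2$, $A=\lceil C\sqrt{\beta\Lambda}\rceil$ for a large constant $C$, and $K=\lfloor\beta/(80A)\rfloor$. Take $K$ layers of $N$ vertices, with capacity $b_\ell=\lceil\beta/2\rceil+20A\ell$ in layer $\ell$. Join two of these vertices by a \emph{link} if their layers are equal or consecutive. Add pendant edges, to leaves of capacity one, until every layer vertex has degree $12N$.

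Scale time by $12N$. Edges then arrive at a layer vertex at mean rate $1$, and links at mean rate at most $1/4$. Split the interval $I_\ell=(b_\ell-A,b_\ell+10A]\subseteq[\beta/2,\beta]$ into $W=\lceil11A/(\beta^{1/4}\Lambda)\rceil$ windows of length $\delta=\Theta(\beta^{1/4}\Lambda)$. Consecutive intervals $I_\ell$ are $9A\ge\delta$ apart.

\emph{Locating the times $\tau(v)$.}
Let $\mathcal G$ be the event that the following hold at every layer vertex. In every subinterval of $[0,\beta]$, the numbers of arriving edges and of arriving links differ from their means by less than $A$. In every window, at most $2\delta$ edges arrive. Chernoff bounds, applied to the windows and to the intervals with integer ends, give $\Pr[\mathcal G]=1-o(1)$.

Assume $\mathcal G$, and let $v$ be in layer $\ell$. Then $\tau(v)>b_\ell-A$. An edge at $v$ that is rejected before $\tau(v)$ is a link whose other endpoint is full, so it arrives after time $b_\ell-21A$. By time $b_\ell+10A$ there are fewer than $31A/4+A<9A$ such edges, among more than $b_\ell+9A$ arrivals. Thus $\tau(v)\in I_\ell$.

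\emph{Many windows are rich.}
For a window $J$ of layer $\ell$, let $n_J$ count the vertices $v$ of that layer with $\tau(v)\in J$. Call $J$ \emph{rich} if $n_J\ge N/(2W)$. On $\mathcal G$, the rich windows account for at least half of each layer.

If $\mathcal G$ holds and $n_J$ counts two vertices $u\ne v$, then both have remaining capacity in $[1,2\delta]$ at the start of $J$. Up to that time, \SG agrees with the run that ignores the capacities of $u$ and $v$. In that run their pendant edges are all accepted and affect no other decision. The numbers of these edges that arrive before $J$ at $u$ and at $v$ are independent binomials with variance $\Theta(\beta)$, so each takes any given value with probability $\Oh(\beta^{-1/2})$. Conditioning on all other times shows that the event for $u,v$ has probability $\Oh(\delta^2/\beta)$. Since $(W\delta)^2=\Oh(\beta\Lambda)$,
\[
\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_Jn_J^2\Bigr]\le KN+\Oh(KWN^2\delta^2/\beta)=\Oh(KN^2\Lambda/W).
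\]
On $\mathcal G$, the Cauchy--Schwarz inequality gives at least $(KN/2)^2/\sum_Jn_J^2$ rich windows. By Markov's inequality, with probability at least $0.9-o(1)$, the event $\mathcal G$ holds and there are $\Omega(KW/\Lambda)=\Omega(\beta^{3/4}/\Lambda^2)$ rich windows.

\emph{Connecting rich windows.}
Now condition only on $M$ and the times of its edges. This fixes all values $\tau(v)$ and the rich windows. By~\eqref{eq:char}, the times of the other edges are independent, each uniform after the first time at which one of its endpoints is full.

Let $u$ be in layer $\ell$, and let $J$ be a rich window of layer $\ell$ or $\ell+1$ that starts no earlier than $\tau(u)+\delta$. At least $N/(2W)-\beta\ge N/(3W)$ vertices counted by $n_J$ are joined to $u$ by unmatched links. Each of these links arrives in $(\tau(u),\tau(u)+\delta]$ with probability at least $\delta/(12N)$. The probability that none does is at most $e^{-\delta/(36W)}=e^{-\Omega(\Lambda^{3/2})}$. So with probability $1-o(1)$, every such pair $(u,J)$ has an unmatched link $f=uv$, with $v$ counted by $n_J$, that arrives before $\tau(v)$. Lemma~\ref{lem:vote} gives $S(v)>R(f)=\min\{S(u),S(v)\}$, and hence $S(v)>S(u)$.

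Select every second rich window in each layer, starting with the first. Consecutive selected windows are at least $\delta$ apart and belong to equal or consecutive layers. Following the links through them gives a sequence of $\Omega(\beta^{3/4}/\Lambda^2)$ vertices along which $S$ strictly increases.
\end{proof}

\section{Conclusion.}

Under a uniformly random order, \PB performs $\Oh(\min\{\sqrt m,\ \sqrt r\,(\beta+\log m')\log m'\})$ rounds w.h.p.\ on every hypergraph. Up to polylogarithmic factors, its worst-case expected number of rounds is $\sqrt r$ for fixed $\beta\ge2$, and $\beta^{3/4}$ for fixed rank $r\ge2$ and fixed codegree.

Two questions remain open. Without a bound on the codegree, we only know that the exponent of $\beta$ lies between $3/4$ and $1$. For fixed $r$ and $\beta$ our bound is $\Oh(\log^2m)$, and we have not matched the $\Oh(\log m)$ bound known for unit capacities.

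\end{document}
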